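# Collaboration Without an Enforced Threshold: Strong Equilibria in Strategic Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the collaboration mechanism of Jin, Huang, and Liu, agents facing a classifier with threshold τ may form up to D links of strength α, where αD < 1. Their main theorem says that all participants reach the virtual threshold τ/(1+αD), under a rule that in effect requires them to reach it. We remove this requirement. We keep their parity adjustment and assume only that an agent who is indifferent in utility prefers more collaborators at or above the virtual threshold. If at least 3D+3 agents are predicted to participate (2D+2 for even D), there is an equilibrium that no coalition can block. In every such equilibrium, all but D+⌊(D+1)²/4⌋ agents behave exactly as originally predicted, whatever the population size. The population bound is best possible for D ≥ 2, as is the quadratic term. We also characterize all pairwise stable graphs when the virtual threshold is enforced, or when α ≤ 1/(D+1) and no endowment exceeds τ. For large D, the constant 1 in D+1 cannot be lowered.**

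## I. INTRODUCTION

People who know the rule by which they will be classified can respond to it [2]. They may improve the attributes that the decision maker cares about, or they may game the observed features. When gaming is the cheaper option, the choice of a linear classifier alone cannot induce improvement [3], [4].

Jin, Huang, and Liu [1] address this difficulty with a collaboration platform. Participants cannot game, but each one's score is raised by the true attributes of the partners it chooses. This choice distinguishes their model from work in which the interactions among classified agents are given [5], [6]. Their main result [1, Thm. 3.2] identifies the participants, shows that each reaches a *virtual threshold*, and shows that every D-regular graph on them is an equilibrium.

That result rests on [1, Assumption 5], which admits a weakly endowed agent to the pool of collaborators only after it has raised its attribute to the virtual threshold. The assumption is presented as tie-breaking, but it can override strict preferences. An agent whose D partners are all above the virtual threshold passes with less effort and would strictly prefer to do so. The theorem therefore leaves open whether collaboration itself sustains the virtual threshold. It also does not determine all equilibrium graphs or consider joint entry and rewiring. We know of no later work that settles these questions.

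We draw on several ideas from network theory. On a fixed graph, efforts are strategic substitutes with linear best responses, as in [7]. The link stability notion of [1] is a form of pairwise stability [8]. Our coalitional notion follows strong equilibrium [9], [10]; Sadler and Golub [11] and Pin [12] also evaluate link deviations with the other agents' strategies held fixed. Stratification into groups of similar agents is familiar from partnerships [13], top coalitions [14], and b-matching under a global ranking [15], and our argument about an extremal member of a coalition is modeled on that literature. In those three settings a partner's quality is given, while here it changes with the network. Resolvent formulas for link changes appear in [16], and monotonicity of Katz centrality with a positive parameter is treated in [17], [18].

This paper makes three contributions, all for a fixed classifier and αD < 1.

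1) We prove the conclusions of [1, Thm. 3.2] without enforcing the virtual threshold, apart from a number of agents that depends only on D. They hold in every equilibrium that is stable against coalitions, under a tie-breaking rule that never overrides a difference in utility. Such an equilibrium exists once the predicted set of participants has size 3D+3, or 2D+2 for even D (Sec. III-B).

2) With the virtual threshold enforced, we determine all equilibria in the sense of [1] that have at least D participants (Sec. III-B). Examples show that, without enforcement, the exceptional agents and the population bound are unavoidable, and that the entry condition of [1] must be changed (Sec. III-C).

3) We show that a new link lowers the effort of both endpoints, or leaves it at its minimum, when α ≤ 1/(D+1) and endowments are at most τ. This extends [1, Thm. 3.4] to profiles in which some agents exert no effort. We also show that neither result extends to all α < 1/D (Sec. III-D).

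## II. PROBLEM FORMULATION

### A. Conventional Strategic Interactions (CO)

We use the scalar form of the model [1, Sec. III-A]. The classifier accepts scores of at least τ > 0, and acceptance is worth 1. Agent i ∈ [N] has an **endowment** x_i ≥ 0. A unit of improvement costs it c_i > 0, and a unit of gaming costs κc_i, where 0 < κ < 1.

Outside the mechanism, the agent obtains max{0, 1 − κc_i(τ − x_i)⁺}. We write this utility as 1 − c_i(r_i − x_i), where

$$r_i:=x_i+\min\{1/c_i,\ \kappa(\tau-x_i)^+\}\tag{1}$$

is its **reservation level**. Any finite profile with x_i < r_i < τ for all i arises from suitable costs.

### B. Augmented Strategic Interactions (AU)

The mechanism has a link strength α > 0 and a degree bound D ≥ 1.

*Assumption 1:* ρ := αD < 1.

The **virtual threshold** is τ̃ := τ/(1+ρ), so τ̃ > τ/2. To treat the models with and without enforcement together, we introduce a **floor** φ ∈ [0, τ̃]. A participant chooses an attribute

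$$y_i\ge m_i:=\max\{x_i,\varphi\}.$$

The case φ = τ̃ is our formalization of the upgrading requirement in [1, Assumption 5]. The case φ = 0 imposes no requirement.

The participants form a simple graph G of maximum degree at most D, and j ∼ i means that j is a collaborator of i. Participant i **passes** if its score y_i + αΣ_{j∼i} y_j is at least τ. Its utility is

$$\mathbf 1\{i\text{ passes}\}-c_i(y_i-x_i).$$

As in [1, Lemma 3.1], each graph is evaluated at the profile y(G) that solves

$$y_i=\max\Big\{m_i,\ \tau-\alpha\sum_{j\sim i}y_j\Big\}.\tag{2}$$

The right side is a contraction in the maximum norm, so y(G) is unique. Every participant passes at y(G), and a lower y_i means a higher utility. We call the second term in (2) the **need** of i. A participant is **active** if y_i > m_i, and **upgraded** if y_i ≥ τ̃.

Define the **target** t_i := max{x_i, τ̃}. The set {i : r_i > t_i} is the participant set 𝒳₂ ∪ 𝒳₃ᵖ of [1]. If its size and D are both odd, we follow [1] and add one **helper**: an agent with x_i ≥ τ, assumed available, who always participates. Let P* be the resulting set and n := |P*|. Thus nD is even.

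An **outcome** (P, G) consists of a set P of participants, including the helper if there is one, and a graph G on P with attributes y(G). It satisfies **voluntary participation** if y_i < r_i for every participant other than the helper. In that case y(G) is a Nash equilibrium on G even when agents may choose to fail, since failing yields at most 0. Like [1], we do not use equilibria with failing participants when comparing graphs.

*Definition 1 ([1]):* G is a **Nash equilibrium satisfying mutual agreement (NEMA)** if, with attributes recomputed by (2), no permitted new link strictly raises the utilities of both endpoints, and no deletion of a link strictly raises the utility of either endpoint.

*Definition 2 ([1], with ties resolved by opting out):* An outcome is a **second-stage equilibrium** if G is a NEMA, participation is voluntary, and no outsider i has y_i < r_i in any NEMA on P ∪ {i}.

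The last condition lets an entrant rearrange the whole graph without anyone's consent. Without a floor, it can exclude every nonempty outcome (Proposition 3.4). We therefore replace it by a condition that requires consent but allows any number of agents to act together.

In a **deviation** by a nonempty coalition S ⊆ [N], the members choose whether to participate and, if so, any attributes y′_i ≥ m_i. They may create links within S and delete links with an endpoint in S, subject to the degree bound. All other agents keep their participation decisions and attributes. The coalition **blocks** if every member strictly prefers the result.

*Definition 3:* An outcome is a **strong equilibrium** if G is a NEMA, participation is voluntary, and no coalition blocks.

In particular, no group can gain by leaving to form its own network. Neither of Definitions 2 and 3 implies the other in general.

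## III. SECOND-STAGE EQUILIBRIUM ANALYSIS

Assumption 1 is in force throughout. All proofs are in the Appendix.

### A. Equilibrium Actions with Fixed Graph

Complete components have a simple equilibrium, and they can be completed to a NEMA on any population.

*Lemma 3.1:* If a component K of G is a clique, then there is a number λ such that y_i = max{m_i, λ} on K. If |K| = D+1, then λ ≤ τ̃. Moreover, for any set V of agents and any D+1 of its members, some NEMA on V has those members as a clique.

### B. Tie-breaking Rule and Second-Stage Equilibrium

In our notation, [1, Thm. 3.2] states that under its Assumption 5 an equilibrium exists, the participants are P*, and all of them pass and are upgraded. It further states that every D-regular graph on P* is an equilibrium with y = t. We replace that assumption by the following rule, which determines when a coalition blocks.

*Assumption 2 (Tie-breaking Rule):* Agents rank outcomes by utility. At equal utility, an agent other than the helper prefers to stay out, as in [1]. Between two outcomes of equal utility in which it participates, an agent prefers the one with more upgraded collaborators.

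This rule forbids no link and prescribes no effort. Let n₀(D) := 2D+2 for even D, and n₀(D) := 3D+3 for odd D.

*Theorem 3.2:* Under Assumptions 1 and 2, the following hold for all endowments, all costs, and every floor φ ∈ [0, τ̃], including φ = 0.

1) (Existence) If n ≥ n₀(D), there is a strong equilibrium with P = P* and a D-regular graph. In it y_i ≤ t_i for all participants, with equality for all but at most D. If φ = τ̃, then n ≥ D+1 suffices, and every D-regular graph on P* is a strong equilibrium with y = t.

2) (Participation and Action) In every strong equilibrium, at most D agents of P* stay out or have y_i > t_i, and at most ⌊(D+1)²/4⌋ participants are not upgraded. Every other agent participates if and only if it belongs to P*, and then has y_i = t_i.

3) (Equilibrium Graph) In every strong equilibrium, all but at most D of the upgraded participants have exactly D collaborators, all of them upgraded.

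4) (Pairwise Stable Graphs) Let V be any set of agents. Suppose that φ > τ/2, or that α(D+1) ≤ 1 and x_i ≤ τ on V. Then a graph on V is a NEMA if and only if its active agents of degree less than D are pairwise adjacent.

The bounds in parts 2 and 3 do not depend on N or α. The virtual threshold is sustained by competition for partners: two upgraded agents who each carry a free rider would rather link to each other. Only one small clique can therefore carry free riders. Part 3 also shows that the graph is nearly regular, a property that [1] selects by a further assumption (its Assumption 6).

Some tie-breaking among collaborators is necessary for part 2 (see Example 2). However, the proofs of parts 2 and 3 also apply if ties are broken in favor of a higher score, a rule that does not mention τ̃. We do not claim existence under that alternative rule.

With the floor enforced, part 4 turns the sufficient condition of [1] into a characterization under its own solution concept.

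*Corollary 3.3:* Let φ = τ̃. An outcome with |P| ≥ D is a second-stage equilibrium if and only if P = P* and the agents with y_i > t_i are pairwise adjacent and satisfy y_i < r_i.

Some restriction on |P| is needed. When there is no helper, the empty outcome satisfies Definition 2, because a lone entrant has y_i ≥ r_i.

### C. Two Examples

Both examples have φ = 0.

*Example 1 (One clique carrying free riders):* Let h := ⌊(D+1)/2⌋ and k := D+1−h, and let η > 0 be small. Take a clique of h agents with endowment τ̃+η. Give each of them k private collaborators with endowment τ̃ − αη/2, and place a (D−1)-regular graph on these hk collaborators. Add any number of separate (D+1)-cliques with endowment τ̃. Set r_i := (t_i+τ)/2.

*Example 2 (Two types):* Let αD² < 1, and choose η > 0 with

$$(1+\alpha(D-1))(\tilde\tau+\eta)<\tau.\tag{3}$$

There are a *high* agents with endowment τ̃+η and b *low* agents with endowment 0, where (a+b)D is even. Set r_i := t_i+ε. Here ε > 0 is so small that r_i < τ and, in each of the finitely many outcomes, y_i < t_i+ε implies y_i ≤ t_i.

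*Proposition 3.4:* Under Assumptions 1 and 2:

1) Example 1 is a strong equilibrium with exactly ⌊(D+1)²/4⌋ participants who are not upgraded.

2) In Example 2 with a = 1 and b ≥ D, every strong equilibrium has exactly D participants who are not upgraded.

3) For D ≥ 2, Example 2 has no strong equilibrium if D is even and (a, b) = (1, 2D), or if D is odd and (a, b) = (D+2, 2D−1).

4) In Example 2 with a = 1, add D+1 low agents with r_i = τ̃. Then the only second-stage equilibrium in the sense of Definition 2 is the empty outcome.

Thus the quadratic bound in Theorem 3.2 is attained, and the D exceptions in its existence statement cannot be avoided. In part 3, n equals 2D+1 or 3D+1, the largest value below n₀(D) for which nD is even.

Example 2 with b = aD also shows the role of Assumption 2. Group the agents into cliques with one high agent each. No coalition can strictly raise the utilities of all its members (Step 2 of the proof of Lemma A.1), yet a fraction D/(D+1) of the participants are not upgraded.

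### D. Maximum Collaboration from a Centrality Perspective

When all m_i are zero, y(G) = τ(I+αA_G)⁻¹**1**, where A_G is the adjacency matrix. This is a Katz centrality with a negative parameter. By [1, Thm. 3.4], a new link lowers it at both endpoints if α < 1/(D+1). With general endowments, (2) is nonlinear, and a new link can change the set of active agents.

*Theorem 3.5:* Let G′ be obtained from G by adding the link ij, and let G′ have maximum degree at most D. Write y = y(G) and y′ = y(G′). Suppose that at least one of the following holds:

- (A) α(D+1) ≤ 1 and m_k ≤ τ for all k;
- (B) m_k > τ/2 for all k;
- (C) y′_j ≥ y′_i.

Then y′_i < y_i, unless both equal m_i.

The proof compares the indirect effect of the new link with a system in which the influence of i on its old collaborators is doubled. Each of them then has total weight at most α(D+1), which explains condition (A). The gap between this condition and αD < 1, noted in [1], cannot be closed.

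*Proposition 3.6:* Let φ = 0, and consider either of the following regimes:

- (i) D ≥ 3 is fixed and α < 1/D is sufficiently close to 1/D;
- (ii) γ ∈ (0,1) is fixed, α = 1/(D+γ), and D is sufficiently large.

Then there are endowments in [0, τ) for which the D-regular graph K_{D,D} is not a NEMA. There is also a graph with zero endowments to which a link can be added, within the degree bound, so that the attribute of one endpoint strictly increases.

## APPENDIX

We prove Theorem 3.5 first, since the other proofs use it.

### A. Proof of Theorem 3.5

*Step 1: holding i fixed.* Let U be the set of vertices other than i. For σ ≥ 0, let z(σ) solve (2) on U in the graph G, with the attribute of i held at σ. Let F(σ) be the resulting need of i. From (2),

$$\|z(\sigma)-z(\sigma')\|_\infty\le\rho\max\{|\sigma-\sigma'|,\ \|z(\sigma)-z(\sigma')\|_\infty\},$$

so z is ρ-Lipschitz. Hence F is ρ²-Lipschitz and σ − F(σ) is strictly increasing. By uniqueness, y_i = max{m_i, F(y_i)}.

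Put s := y′_i. If s = m_i, there is nothing to prove. Otherwise s > 0, and s equals the need of i in G′. It suffices to show that F(s) > s, because then s − F(s) < 0 ≤ y_i − F(y_i), and so s < y_i.

*Step 2: an exact linearization.* Write z = z(s), and regard y′ as a vector on U. Let A be the adjacency matrix of G restricted to U, and let χ be the indicator vector of the collaborators of i in G. Note that χ_j = 0. The needs on U in the two systems are

$$p=\tau\mathbf 1-\alpha Az-\alpha s\chi,\qquad p'=\tau\mathbf 1-\alpha Ay'-\alpha s\chi-\alpha s e_j.$$

Since z_k = max{m_k, p_k} and y′_k = max{m_k, p′_k}, we have

$$z_k-y'_k=\omega_k(p_k-p'_k)\quad\text{with }\omega_k\in[0,1].$$

We take ω_k = 0 when z_k = y′_k. Put q_k := max{z_k, y′_k}. If ω_k > 0, then q_k = max{p_k, p′_k} ≤ τ. In all cases,

$$y'_k=\omega_kp'_k+(1-\omega_k)q_k.\tag{4}$$

Let Ω := diag(ω) and

$$M:=(I+\alpha\Omega A)^{-1}\Omega=\sum_{l\ge0}(-\alpha\Omega A)^l\Omega.$$

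The series converges because ρ < 1, and each term is symmetric. The vector d := z − y′ satisfies d = Ω(αs e_j − αAd), so d = αs M e_j. Define v := αs Mχ, so that

$$v=\alpha\Omega(s\chi-Av).\tag{5}$$

The symmetry of M gives χᵀd = v_j. Therefore

$$F(s)-s=\alpha(y'_j-\chi^Td)=\alpha(y'_j-v_j).$$

It remains to prove v_j < y′_j.

*Step 3: the three cases.* Under (A), all attributes are at most τ, so all needs are at least (1−ρ)τ. Thus (1−ρ)τ ≤ q_k ≤ τ. By (4) and (5), the vector w := y′ − v satisfies

$$w_k=(1-\omega_k)q_k+\omega_k\big[\tau-\alpha(Aw)_k-2\alpha s\chi_k-\alpha s\mathbf 1_{\{k=j\}}\big].\tag{6}$$

The right side is a contraction in w. If χ_k = 1 or k = j, then k has at most D−1 neighbors in U. Hence for w ∈ [0, τ]^U, the amount subtracted from τ in the bracket lies in [0, α(D+1)τ] ⊆ [0, τ]. For k = j it is at most ρτ. The contraction therefore maps [0, τ]^U into itself, so its fixed point lies there. Now (6) gives w_j ≥ (1−ρ)τ > 0.

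Under (B), let μ := max_k |v_k|/y′_k. If μ = 0, we are done. Otherwise a maximizing k has ω_k > 0 by (5), so q_k ≤ τ. Using (5), then (4), and then y′_k > τ/2,

$$|v_k|\le\max\{1,\mu\}\,\omega_k(\tau-p'_k)\le\max\{1,\mu\}(\tau-y'_k)<\max\{1,\mu\}\,y'_k.$$

Thus μ < max{1, μ}, which forces μ < 1.

Under (C), (5) gives ‖v‖_∞ ≤ ρ max{s, ‖v‖_∞}. Hence v_j ≤ ρs < s ≤ y′_j. ∎

### B. Proof of Lemma 3.1

Let λ be the unique real solution of

$$(1-\alpha)\lambda+\alpha\sum_{k\in K}\max\{m_k,\lambda\}=\tau.$$

At the profile y_k = max{m_k, λ}, the need of i is (1−α)λ + αy_i. This equals λ if m_i ≤ λ, and is less than m_i otherwise. So (2) holds. If |K| = D+1, the left side is at least τ at λ = τ̃, and hence λ ≤ τ̃.

For the last claim, partition V into the prescribed clique, further (D+1)-cliques, and at most one smaller clique. No link can be added. An active agent has the lowest attribute in its clique, so by Theorem 3.5(C) it loses by deleting a link. An inactive agent cannot lower its attribute. ∎

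### C. Proof of Theorem 3.2

Given an outcome, define the **level** ℓ_i := y_i for participants and ℓ_i := r_i for outsiders. The utility of every agent is then 1 − c_i(ℓ_i − x_i).

*Lemma A.1:* An outcome (P*, G) is a strong equilibrium if:

- (a) G is D-regular and y_i ≤ t_i on P*;
- (b) y_j ≥ y_i whenever i is active and j ∼ i;
- (c) the upgraded agents having a collaborator who is not upgraded are pairwise adjacent.

*Proof:* Participation is voluntary by (a) and the definition of P*. No link can be added. By (b) and Theorem 3.5(C), no deletion helps an active endpoint, and an inactive endpoint cannot lower its attribute. So G is a NEMA.

Suppose that S blocks. A member that stays out or fails after the deviation gets at most its outside utility. By voluntary participation and the preference for staying out, this is not a gain. (The helper has utility 1 and cannot leave.) So all members participate and pass. Each member is therefore of one of two types:

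- Type I has y′_i < ℓ_i.
- Type II already participated, has y′_i = y_i, and has more upgraded collaborators than before.

All agents have ℓ_i ≤ t_i. For type I, x_i ≤ y′_i < ℓ_i ≤ max{x_i, τ̃}, and so

$$y'_i<\ell_i\le\tilde\tau.\tag{7}$$

*Step 1: no member is of type II.* By (7), every participant upgraded after the deviation was an upgraded participant before it. A type II member must therefore acquire a new link to an agent j who is upgraded afterwards. This agent is in S, and by (7) it is of type II. For the same reason, j acquires a new link to an upgraded member k of type II. In G, the agents j and k were upgraded and nonadjacent, and each had fewer than D upgraded collaborators. This contradicts (a) and (c).

*Step 2: the members are not all of type I.* Suppose they are, and choose i ∈ S with the largest level. If i was an outsider, all its collaborators are in S. By (7), its score is below (1+ρ)τ̃ = τ, a contradiction.

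If i was a participant, it was active, so its score was exactly τ. By (a) and (b), it had D collaborators, each with attribute at least y_i. Each new collaborator j has y′_j < ℓ_j ≤ y_i, and i has dropped at least as many links as it has added. No retained collaborator has raised its attribute, and y′_i < y_i. So the new score is below τ, again a contradiction. ∎

*Part 1.* If φ = τ̃, every D-regular graph on P* has y = t = m. Conditions (b) and (c) are then vacuous, and Lemma A.1 applies. Such a graph exists when n ≥ D+1, because nD is even.

For general φ, split P* into H := {i ∈ P* : x_i ≥ τ̃} and L := P* ∖ H. Call an integer *admissible* if it is 0, or if it is at least D+1 and its product with D is even. A set of admissible size carries a D-regular graph.

Let a ≤ b be the sizes of H and L in some order. If both are admissible, put K := ∅. Otherwise we choose a set K of D+1 agents, k from the part of size a and D+1−k from the other, with 1 ≤ k ≤ D, so that both remainders are admissible. There are two cases.

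- If 1 ≤ a ≤ D, take k = a. The remainders are 0 and n−D−1 ≥ D+1, and (n−D−1)D is even.
- If a ≥ D+1, then D, a, and b are all odd, so a ≥ D+2. Take k = min{a−D−1, D}, which is odd. Both remainders are even, and a−k ≥ D+1. The other remainder is n−2D−2 or b−1, and both are at least D+1.

Make K a clique, and put D-regular graphs on H∖K and on L∖K. Equation (2) is solved by y_i = x_i on H∖K and by y_i = τ̃ on L∖K. On K, Lemma 3.1 gives y_i = max{m_i, λ} with λ ≤ τ̃.

Conditions (a) and (b) follow. Condition (c) holds because every agent who is not upgraded lies in K. Finally, y_i < t_i is possible only on K ∩ L, which has at most D members.

*Parts 2 and 3.* Fix a strong equilibrium, and let B := {i ∈ P* : ℓ_i > t_i}. This is the set of agents of P* who stay out or exceed their target. Any D+1 members of B could drop their links, form a clique, and choose the attributes t_i. All would pass and strictly gain. Hence |B| ≤ D.

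Let Q be the set of upgraded participants with fewer than D upgraded collaborators. Suppose that two members of Q are nonadjacent. They can link to each other and keep their attributes, each dropping a collaborator who is not upgraded if it has no free slot. Both scores rise, so both utilities are unchanged, and each gains an upgraded collaborator. This would block, so Q is a clique. Its size h satisfies h−1 < D, which proves part 3.

Let Z be the set of participants who are not upgraded. Each member of Z has an upgraded collaborator, since otherwise its score would be below (1+ρ)τ̃. That collaborator lies in Q. Each member of Q has at most D+1−h collaborators outside Q, so

$$|Z|\le h(D+1-h)\le\lfloor (D+1)^2/4\rfloor.$$

Now take i ∉ B ∪ Z. If i ∈ P*, it participates and y_i ≤ t_i. Being upgraded, it has y_i = t_i. If i ∉ P* participated, then x_i ≤ y_i < r_i ≤ t_i would give y_i < τ̃, contrary to i ∉ Z.

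*Part 4.* Condition (A) or (B) of Theorem 3.5 holds for every graph on V. Hence no deletion benefits an endpoint, and a permitted new link strictly benefits both endpoints exactly when both are active. ∎

### D. Proof of Corollary 3.3

Here m = t, so the active agents are those with y_i > t_i. An agent of degree D has need at most τ̃ and is inactive. By Theorem 3.2(4), G is a NEMA exactly when the active agents are pairwise adjacent.

An agent outside P* has y_i ≥ t_i ≥ r_i in every graph. It can neither participate voluntarily nor gain by entering. Suppose that an agent i ∈ P* stays out and |P| ≥ D. Lemma 3.1 gives a NEMA on P ∪ {i} in which i has degree D, and there y_i = t_i < r_i. So every equilibrium with |P| ≥ D has P = P*.

Conversely, when P = P* the entry condition holds, and voluntary participation constrains only the active agents. ∎

### E. Proof of Proposition 3.4

*Part 1.* We have hk = ⌊(D+1)²/4⌋ ≥ D, and hk(D−1) is even, so the required graph exists. At zero effort, each of the hk collaborators has score

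$$\tau+\alpha\eta-(1+\alpha(D-1))\alpha\eta/2\ge\tau.$$

Each member of the h-clique has score at least τ + η − kα²η/2 ≥ τ. The added cliques have score τ. Hence y = x, and Lemma A.1 applies.

*The structure of Example 2.* Consider any outcome with voluntary participation. Then y ≤ t, and (3) forces G to be D-regular. Every low participant has positive need and is active. For a low participant k, let δ_k := τ̃ − y_k ≥ 0, and let ν_k be its number of high collaborators. Equation (2) becomes

$$\delta_k+\alpha\sum_{l\sim k,\ l\text{ low}}\delta_l=\alpha\eta\,\nu_k.\tag{8}$$

Thus δ_k ≤ αηD. If ν_k ≥ 1, then δ_k ≥ αη(1−αD²) > 0. If ν_k = 0, then δ vanishes at k and at all its collaborators.

So Z, the set of participants who are not upgraded, consists of the low agents with a high collaborator. No link joins Z to another low agent. In a clique with one high agent and D low agents, each low agent has

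$$\delta_k=\frac{\alpha\eta}{1+\alpha(D-1)}.\tag{9}$$

If a is not admissible and b ≥ D, then Z ≠ ∅ in every strong equilibrium. Otherwise the high participants would form a D-regular graph by themselves, so some high agent would stay out. It could form the clique in (9) with D low agents, whose levels are at least τ̃, and all would gain.

*Part 2.* For a = 1, the set Z is nonempty, so it consists of the D collaborators of the high agent. Together with that agent they form a clique component.

*Part 3.* Suppose that a strong equilibrium exists. We first show that Z and one high agent q form a (D+1)-clique. For even D this is part 2.

For odd D, the size a = D+2 is not admissible, so Z ≠ ∅. The set Q from the proof of Theorem 3.2 is a clique of size h ≥ 1, and here it consists of the high agents with a collaborator in Z. Let W be the set of the other high participants. If W were empty, any D+1 high agents could form a clique and block: outsiders would gain utility, and members of Q would gain upgraded collaborators.

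So W is nonempty. Its members have D high collaborators each, and hence |W|+h is D+1 or D+2. Each member of W has at least D+1−|W| collaborators in Q. The number of links from Q to Z is therefore at most

$$h(D+1-h)-|W|(D+1-|W|).$$

This equals 0 if |W|+h = D+1, and D+2−2h if |W|+h = D+2. On the other hand, the number of these links is at least |Z| max{1, D+1−|Z|} ≥ D. Hence h = 1, and Z consists of the D collaborators of the single member q of Q. They form a clique with q.

In both cases the remaining low agents number D or D−1. They can be linked only to one another and cannot form a D-regular graph, so they all stay out.

Let q, one agent of Z, and D−1 of these outsiders form a new clique. Give them the attributes τ̃+η, τ̃−αη, and τ̃, respectively. Their scores are τ+η−α²η, τ, and τ+αη−α²η, so all pass. The outsiders gain because τ̃ < r_i. The agent from Z gains by (9), since D ≥ 2. Agent q keeps its utility and gains upgraded collaborators. This coalition blocks, a contradiction.

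*Part 4.* The structure derived from (8) still holds under voluntary participation. The added agents can participate only as members of Z, and |Z| ≤ D. A nonempty outcome has at least D+1 participants. If the high agent stays out, let i be that agent. Otherwise let i be an added agent who stays out.

By Lemma 3.1, some NEMA on P ∪ {i} has a (D+1)-clique containing both i and the high agent. In it the high agent is at its target and the low agents are below τ̃, so y_i < r_i. This violates Definition 2. The empty outcome satisfies that definition. ∎

### F. Proof of Proposition 3.6

Normalize τ = 1, and let 1 ≤ k ≤ D−2. Take the complete bipartite graph between a set X of D agents and a set Y of D−k agents, all with endowment 0. Complete it to a graph G′ in one of two ways.

- Add k agents of endowment 1, each adjacent to all of X. This gives K_{D,D}. Put β := 0.
- Give each agent of X its own k leaves of endowment 0. Put β := α²k.

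Agents of endowment 0 are always active, and agents of endowment 1 stay at 1. In both versions, the k extra collaborators of an agent of X with attribute u contribute αk − βu to its score. By symmetry, the attributes u on X and s on Y are

$$u=\frac{1-\rho}{1-\beta-\alpha\rho(D-k)},\qquad s=1-\rho u.$$

Fix i ∈ Y and j ∈ X, delete the link ij, and hold i at s. Put b := D−k−1. Let d_l be the resulting change at l ∈ X, and let Δ := Σ_l d_l. Each of the b other agents of Y changes by −αΔ. Hence

$$(1-\beta)d_l=\alpha^2b\Delta+\alpha s\mathbf 1_{\{l=j\}},\qquad \Delta=\frac{\alpha s}{1-\beta-\alpha\rho b}.$$

The remaining collaborators of i increase their attributes by a total of

$$\Gamma=\frac{(D-1)\alpha^3bs}{(1-\beta)(1-\beta-\alpha\rho b)}.$$

In the notation of Appendix A, F(s) − s = α(u − Γ). Since σ − F(σ) is strictly increasing and i is always active, Γ > u implies that deleting the link strictly lowers the equilibrium attribute of i.

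In regime (i), take k = 1. As α ↑ 1/D, the denominator of u tends to a limit of at least 1/D − 1/D² > 0. So u → 0, while Γ has a positive limit.

In regime (ii), take k = ⌈√D⌉. Then 1−ρ = γα, and both 1−β−αρ(D−k) and 1−β−αρb are asymptotic to αk as D → ∞. Therefore ku → γ < 1 and kΓ → 1.

Thus Γ > u in both regimes. In the first version, the endowments equal to 1 may be lowered slightly, because the solution of (2) is continuous in the endowments. The second version has zero endowments, and restoring the link ij raises the attribute of i. ∎
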